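\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Search}{\texttt{Search}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\KL}{KL}

\title{Local Minima with One Correct Worker:\\ An All-or-Nothing Law for Trusted Loss Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the failure model of Zeno, a server that can evaluate sampled losses trains a model with $m$ workers. Any $q<m$ of them may be faulty, and the faulty set may change in every round. We ask when this server can find a local minimum without paying for the dimension $d$. Let $\sigma^2$ be the variance of a sampled Hessian-vector product, let $n$ be the batch size, and put $\lambda_*=\sigma\sqrt{q/(n(m-q))}$. For every $\lambda>\lambda_*$, we find a point with small gradient and Hessian $\succeq-\lambda I$ using $\mathrm{polylog}(d)$ rounds and loss evaluations. The constant is exact when $n=1$ and $m-q$ divides $m$, which includes a single correct worker. There, every $\lambda<\lambda_*$ requires $\Omega(d/\log d)$ evaluations, however many rounds are used. Up to logarithms, this is the cost of having no workers. For all $m,q,n$, the threshold for polylogarithmic total cost is within a factor $\sqrt{1-1/m}$ of $\lambda_*$, even with exact loss values.
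\end{abstract}

\section{Introduction}

Robust aggregation rules for distributed Stochastic Gradient Descent (SGD) usually need a correct majority \cite{krum}. Zeno \cite{zeno} replaces that requirement with a test: the server evaluates the loss on a few trusted samples and keeps the updates that score best. Its aim is to train non-convex models as well as fault-free SGD does, when one worker is correct and nobody knows which.

The guarantees in this line of work stop at small gradients. Fault-free gradient methods achieve more. They leave saddle points and reach approximate local minima, at a cost polylogarithmic in the dimension \cite{pgd,neon2}. The dimension is the central issue here, because a server that can afford $d$ loss evaluations per gradient does not need workers.

Saddle points are hard for a loss test. An escape starts from a component of relative size $d^{-1/2}$ along an unknown direction. A faulty worker can erase this component while changing its message, and its score, by almost nothing.

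Our approach uses the suspects rather than only filtering them. A message that erases the component differs from a correct message in that very component. The server therefore injects Gaussian noise along the disagreements between messages. If the faulty workers leave the component alone, negative curvature amplifies it. If they interfere, the noise does. The noise also inflates the rest of the iterate, and the two effects balance at the curvature
\begin{equation}\label{eq:star}
\lambda_*=\sigma\sqrt{\frac{q}{n(m-q)}}.
\end{equation}
The contributions are as follows.
\begin{itemize}
\item For any $q<m$ and any curvature tolerance above $\lambda_*$, polylogarithmically many rounds and evaluations find a local minimum (Theorem~\ref{thm:upper}).
\item With larger batches, the number of rounds matches fault-free perturbed gradient descent up to logarithms (Theorem~\ref{thm:fast}).
\item Just below $\lambda_*$, the workers can become useless. The number of evaluations jumps from $\mathrm{polylog}(d)$ to $\tilde\Theta(d)$ (Theorem~\ref{thm:useless} and Corollary~\ref{cor:law}).
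\item The barrier persists for every batch size, every number of faults, and an exact loss oracle (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Related Work}

Trusted data at the server is used against a faulty majority in \cite{zeno,zenopp,caolai,fltrust,bant}, and is combined with sketching in \cite{jl}. To our knowledge, none of these works gives a second-order guarantee for non-convex losses. Molodtsov et al.\ \cite{bant} point out that the analysis in \cite{zeno} overlooks the dependence of the selected update on the validation sample. We use the model of \cite{zeno}, but none of its theorems.

The closest results assume a correct majority. With gradient error $\delta$, Yin et al.\ \cite{yin} reach curvature tolerance $\tilde O(\delta^{2/5}d^{1/5})$. With a faulty fraction $\alpha<1/2$, Allen-Zhu et al.\ \cite{safeguard} reach gradient norm $\eps$ and tolerance $\sqrt\eps$ in $\tilde O((\alpha^2+1/m)d/\eps^4)$ iterations, by tracking workers over time. Our bounds have no polynomial factor in $d$ and allow a moving faulty majority. In exchange, we use a loss oracle, smoothness of each sampled loss, and at least two gradients per batch.

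Several ingredients are borrowed. Finding curvature from gradient differences, and our outer loop, follow Neon and Neon2 \cite{neon,neon2}. The second-moment bound for random matrix products is standard for Oja's algorithm \cite{oja}. Estimating from trusted data in a subspace proposed by untrusted data is in the spirit of semi-verified learning \cite{csv}. The factor $\sqrt{q/(m-q)}$ is the familiar bound on the mean of a subset \cite{resilience}, and noise shaped by an empirical covariance is used in private estimation \cite{brown}. The noisy power method \cite{hardtprice} needs errors of order $d^{-1/2}$ along the eigenvector, which is the condition that we avoid.

In the lower bounds, hiding correct messages among faulty ones goes back to Karimireddy et al.\ \cite{history}. We also use the averaging argument of adaptive sensing \cite{acd} and spiked Wigner instances as in \cite{simchowitz}. The recursion in Lemma~\ref{lem:game} is analogous to the Kesten--Stigum condition \cite{ks}.

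\section{Model}

We minimize $F(x)=\E_{z\sim\mathcal D}[f(x;z)]$ over $\R^d$, starting from $x^0$. There are $m$ workers, and $h=m-q\ge1$ of them are correct in each round.

\begin{definition}[Failure Model]
In each round, the server broadcasts a finite list of points. An adversary selects the $h$ workers that are correct in this round. Each correct worker $i$ then draws $n$ fresh samples, forms their average loss $F_i$, and returns $\nabla F_i$ at every listed point. The other workers return arbitrary vectors, chosen after seeing the correct batches. The adversary knows $f$, $\mathcal D$ and all past random draws, including those of the server. It cannot foresee future draws.
\end{definition}

\begin{definition}[Trusted Oracle]
The server may draw samples $z\sim\mathcal D$ and obtain $f(x;z)$ at points of its choice. It may reuse a sample, but has no other access to it. Each value counts as one evaluation.
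\end{definition}

A point $x$ is an \emph{$(\eps,\lambda)$-local minimum} if $\|\nabla F(x)\|\le\eps$ and $\nabla^2F(x)\succeq-\lambda I$. Unmarked norms are Euclidean or operator norms.

\begin{center}\small
\begin{tabular}{|l|l|}\hline
Notation & Description\\\hline
$m,\ q,\ h$ & Numbers of all, faulty and correct workers\\\hline
$n,\ n_r$ & Batch sizes of a worker and of the server\\\hline
$L,\ \rho$ & Lipschitz constants of gradients and Hessians\\\hline
$V,\ \sigma^2$ & Noise levels of gradients and Hessians\\\hline
$\Delta$ & Bound on the initial suboptimality\\\hline
\end{tabular}
\end{center}

\section{Methodology}

Fix the current point $x$ and a small radius $r$, and write $H=\nabla^2F(x)$. The server makes two kinds of request.
\begin{itemize}
\item In a \emph{gradient request}, it broadcasts $x$. The message $\tilde v_i$ is the reported gradient, and the target is $\nabla F(x)$.
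\item In a \emph{curvature request} along a unit vector $y$, it broadcasts $x+ry$ and $x$. The message $\tilde v_i$ is the difference of the two reports divided by $r$, and is reset to $0$ if its norm exceeds $L$. The target is $Hy$.
\end{itemize}
A request is repeated for $N$ rounds. This gives $mN$ messages, of which $hN$ are correct and i.i.d.

\begin{definition}[Trusted Projection]\label{def:proj}
Let $\{w_a\}$ be an orthonormal basis of the span of the messages, and let $f_r$ be the average loss of $n_r$ fresh trusted samples. The trusted projection is $p=\sum_ap_aw_a$, where
\[
p_a=\frac{f_r(x+rw_a)-f_r(x)}{r}
\quad\text{or}\quad
p_a=\frac{f_r(x+rw_a+ry)-f_r(x+rw_a)-f_r(x+ry)+f_r(x)}{r^2}
\]
for a gradient request or a curvature request, respectively.
\end{definition}

The vector $p$ is accurate in norm, but its error may point along the hidden direction. The next object records where the error can point.

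\begin{definition}[Suspicion Ellipsoid]\label{def:ell}
Let $q\ge1$. Given a slack $\zeta>0$, put $\nu=\frac\zeta8\sqrt{h/m}$ and $s=\sigma/\sqrt n+3\nu$. For the messages of a curvature request, set
\[
e_i=\tilde v_i-p,\qquad a_i=\|e_i\|^2+\nu^2,\qquad \pi_i=\frac1{1+\alpha a_i},
\]
where $\alpha>0$ is the unique value with $\sum_i\pi_i=hN$. Let $w$ be a unit vector parallel to $\sum_i\pi_ie_i$ (any unit vector if the sum is zero), and let $\Pi=I-ww^\top$. Define
\[
A_1=\frac{\alpha s^2}{hN}\sum_i\pi_i\Pi e_ie_i^\top\Pi,\quad
A_2=4\nu^2ww^\top,\quad
A_3=\frac{\nu^2}{9L^2mN}\sum_ie_ie_i^\top,\quad
A_4=\frac{\nu^2}dI.
\]
With $(s_1,s_2,s_3,s_4)=(s\sqrt{q/h},\,2\nu,\,\nu,\,\nu)$, the suspicion ellipsoid has the matrix
\[
S=\Big(\sum_{l=1}^4s_l\Big)\sum_{l=1}^4\frac{A_l}{s_l}.
\]
\end{definition}

The main term is $A_1$, whose trace is at most about $\lambda_*^2$. The other terms absorb small errors.

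The algorithm takes a slack $\zeta$, a radius $\bar\lambda$ and a width $k\ge4$. We assume $\lambda\le L$, since otherwise the curvature condition is vacuous. The derived parameters are
\[
\kappa=\sqrt{\frac k{k-3}},\quad \eta=\frac{\zeta}{2L\lambda},\quad
T=\Big\lceil\frac{\log(10^7d)}{\eta\zeta}\Big\rceil,\quad
\eps'=\min\Big\{\eps,\frac{\zeta^2}{6\rho}\Big\},\quad
r=\frac{\min\{\nu,\eps'\}}{16(L+\rho)d}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (server)

\smallskip\noindent\underline{Main loop.} Start from $x=x^0$ and repeat:
\begin{enumerate}
\item Compute the trusted projection $p$ of a gradient request.
\item If $\|p\|>3\eps'/4$, set $x\leftarrow x-p/L$.
\item Otherwise run $\Search(x)$ a logarithmic number of times. If a run returns a vector $w$, set $x\leftarrow x+(\zeta/\rho)w$. If none does, output $x$.
\end{enumerate}
\noindent\underline{$\Search(x)$.} Draw $X_0\in\R^{d\times k}$ with i.i.d.\ $\Nor(0,1)$ entries. For $t=0,\dots,T-1$:
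\begin{enumerate}
\item For each column $y$ of $X_t$, make a curvature request along $y/\|y\|$. Compute $p$ and $S$, and multiply them by $\|y\|$ and $\|y\|^2$, respectively.
\item Let $P_t$ have these $k$ vectors as columns, and let $S_t$ be the sum of these $k$ matrices.
\item Set $X_{t+1}=X_t-\eta P_t+\Xi_t$, where $\Xi_t$ has i.i.d.\ $\Nor\big(0,\frac{\eta\kappa}{k\bar\lambda}S_t\big)$ columns.
\end{enumerate}
The \emph{candidates} are the normalized nonzero columns of the matrices $X_t-\eta P_t$. Test each candidate $w$ by estimating $w^\top Hw$ with the second difference of Definition~\ref{def:proj}. Return a candidate whose estimate is at most $-3\zeta/2$, if there is one.
\smallskip\hrule\medskip

For large batches we use a \emph{fast variant}. It takes $N=1$ and $k=4$, and makes the four curvature requests of a step in a single round. It keeps the same $\nu$ and uses
\begin{equation}\label{eq:fastS}
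S=\frac2h\sum_{i:\ \|e_i\|\le2\nu}e_ie_i^\top+\frac{2\nu^2}dI.
\end{equation}

\section{Theoretical Guarantees}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
For every $z$, $\|\nabla^2f(x;z)\|\le L$ for all $x$, and $\nabla^2f(\cdot;z)$ is $\rho$-Lipschitz. Moreover, $F(x^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded Noise]\label{as:noise}
For all $x,y,z$,
\[
\|\nabla f(x;z)-\nabla F(x)\|^2\le V,\qquad
\E_z\|(\nabla^2f(x;z)-\nabla^2F(x))y\|^2\le\sigma^2\|y\|^2.
\]
\end{assumption}

Both assumptions hold throughout, and the server knows their constants and $q$. All proofs are in the appendix.

\subsection{Convergence Guarantees}

\begin{theorem}\label{thm:upper}
Let $1\le q<m$, $n\ge1$, $\eps>0$ and $\lambda_*<\lambda\le L$. Against every adversary, Algorithm 1 with suitable parameters outputs an $(\eps,\lambda)$-local minimum with probability at least $1-\delta$. It broadcasts at most two points per round. Its numbers of rounds and evaluations are bounded by a polynomial in
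\[
m,\quad L,\quad\rho,\quad V,\quad\Delta,\quad\frac1\eps,\quad\frac1{\lambda-\lambda_*},\quad\log\frac d\delta.
\]
\end{theorem}

\begin{theorem}\label{thm:fast}
Let $0\le q<m$, $\lambda=\sqrt{\rho\eps}\le L$ and $\ell=\log\big(\frac{2dmL}{\lambda\delta}(1+\frac{\Delta L}{\eps^2})\big)$. For a large absolute constant $C$, suppose that
\[
n\ge\frac{C\ell}h\Big(\frac V{\eps^2}+\frac{mL^2}{\lambda^2}\Big),\qquad
n_r\ge C\ell\Big(\frac V{\eps^2}+\frac{mL^2}{h\lambda^2}\Big).
\]
Then the fast variant outputs an $(\eps,\lambda)$-local minimum with probability at least $1-\delta$, within $O\big((\Delta L/\eps^2+L/\lambda)\ell^2\big)$ rounds. Per round, it broadcasts at most five points and uses $O(mn_r)$ evaluations on average.
\end{theorem}

Up to logarithms, this is the iteration count of perturbed gradient descent with exact gradients \cite{pgd}. The gradient noise is shared among all $h$ correct workers.

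\subsection{Lower Bounds}

A server \emph{succeeds} if it outputs an $(\eps,\lambda)$-local minimum with probability at least $2/3$, for every loss satisfying the assumptions and every adversary. In this subsection $m,q,n$ and $\sigma,\eps,\lambda>0$ are fixed, $d\to\infty$, and costs are worst-case.

\begin{theorem}\label{thm:useless}
Let $n=1$ and $\lambda<\sigma\sqrt{\lfloor m/h\rfloor-1}$. There are $L,\rho,V,\Delta$, independent of $d$, for which every successful server makes $\Omega(d/\log d)$ evaluations. This holds for any number of rounds, even if each worker sends a full description of its batch loss.
\end{theorem}

The server can also act as the only worker of Theorem~\ref{thm:fast}. It computes the messages itself by applying Definition~\ref{def:proj} to the standard basis of $\R^d$, which takes $d\cdot\mathrm{polylog}(d)$ evaluations in total. This gives the following dichotomy.

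\begin{corollary}\label{cor:law}
Let $n=1$ and $q\ge1$, let $h$ divide $m$, and let $L,\rho,V,\Delta$ be large enough constants. The least number of evaluations of a successful server is at most $\mathrm{polylog}(d)$ if $\lambda>\lambda_*$, and is $\tilde\Theta(d)$ if $\lambda<\lambda_*$. With one correct worker, the transition is at $\sigma\sqrt{m-1}$.
\end{corollary}

The case $n=1$ is also the case in which the assumptions are placed on the whole batch loss, as the variance assumption of \cite{zeno} is. The last theorem treats batches of $n$ independent samples, and removes the noise from the oracle.

\begin{theorem}\label{thm:exact}
Let $1\le q<m$ and $n\ge1$. Suppose that $\lambda<\lambda_*\sqrt{1-1/m}$, or that $h$ divides $m$ and $\lambda<\lambda_*$. There are $L,\rho,V,\Delta$, independent of $d$, for which the broadcast points and evaluations of every successful server number $\Omega(d^{1/4})$ in total. This holds even if an evaluation may return the exact value $F(x)$.
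\end{theorem}

\begin{remark}
For a given $\lambda$, the critical batch size is therefore $q\sigma^2/(h\lambda^2)$, up to a factor $1-1/m$. The gradient tolerance $\eps$ has no such threshold. The barrier comes from the movement of the faults. If the faulty set is fixed, averaging each worker over many rounds makes $n$ as large as desired.
\end{remark}

\subsection{Implementation Details: Time Complexity}

The matrix $S$ is never formed. It is a multiple of the identity plus $O(mN)$ rank-one terms, so a sample from $\Nor(0,S)$ costs $O(dmN)$ operations. The basis in Definition~\ref{def:proj} costs $O(dm^2N^2)$, and $\alpha$ solves a monotone scalar equation. In the fast variant, a round costs $O(dm^2)$ operations besides the evaluations. We assume exact arithmetic.

\section{Conclusion}

A loss oracle and one correct worker suffice to find local minima at a cost polylogarithmic in the dimension, down to the curvature $\lambda_*$ and no further.

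The results have limits. We need two gradients on a common batch, while the protocol of \cite{zeno} sends one. The polynomial in Theorem~\ref{thm:upper} has high degree, and the trusted batch in Theorem~\ref{thm:fast} is not optimized. In the setting of Theorem~\ref{thm:exact}, we locate the cost only between $d^{1/4}$ and $\tilde O(d)$.

\begin{thebibliography}{99}\small
\bibitem{safeguard} Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
\bibitem{neon2} Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
\bibitem{acd} E. Arias-Castro, E. Cand\`es, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
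\bibitem{brown} G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, N. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.
\bibitem{caolai} X. Cao, L. Lai. Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers. IEEE Trans. Signal Process., 2019.
\bibitem{csv} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.
\bibitem{hardtprice} M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
\bibitem{oja} P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.
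\bibitem{pgd} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
\bibitem{history} S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem{ks} H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. Ann. Math. Statist., 1966.
\bibitem{bant} G. Molodtsov, D. Medyakov, et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{jl} A. Shestakov, V. Aletov, A. Beznosikov. On Johnson--Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
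\bibitem{resilience} J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
\bibitem{zeno} C. Xie, O. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.
\bibitem{zenopp} C. Xie, O. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.
\bibitem{neon} Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use Hoeffding's inequality for vectors \cite{pinelis}. The mean of $M$ independent centered vectors of norm at most $B$ has norm above $t$ with probability at most $2e^{-Mt^2/(2B^2)}$.

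In a request, $\mathcal I$ indexes the $hN$ correct messages, and $\bar v$ is their mean. A correct curvature message has norm at most $L$ and is within $\rho r/2$ of $\nabla^2F_i(x)y$. We write $\|u\|_A^2=u^\top Au$ and $\curv(y)=y^\top Hy/\|y\|^2$.

\begin{lemma}[Projection]\label{lem:proj}
Let $v^\star$ be the target of a request, and let $v_r$ be the same quantity with $f_r$ in place of $F$. Then
\[
\|p-v^\star\|\le\|\bar v-v^\star\|+\|v_r-v^\star\|+\min\{\nu,\eps'\}/16.
\]
\end{lemma}
\begin{proof}
Let $\Pi_0$ project onto the span of the messages. Each $p_a$ is within $(L+\rho)r$ of $\ip{w_a}{v_r}$, so $\|p-\Pi_0v_r\|\le(L+\rho)r\sqrt d$. Next, $\|\Pi_0(v_r-v^\star)\|\le\|v_r-v^\star\|$. Finally, $\|\Pi_0v^\star-v^\star\|\le\|\bar v-v^\star\|$, because $\bar v$ lies in the span.
\end{proof}

\begin{lemma}[Enclosure]\label{lem:ell}
In Definition~\ref{def:ell}, suppose that $\zeta\le L$ and
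\begin{equation}\label{eq:typical}
\|\bar v-Hy\|\le\nu,\qquad\|p-Hy\|\le\nu,\qquad
\frac1{hN}\sum_{i\in\mathcal I}\|\tilde v_i-Hy\|^2\le\Big(\frac\sigma{\sqrt n}+\nu\Big)^2.
\end{equation}
Then $\tr S\le(\lambda_*+\zeta)^2$, and every $u\in\R^d$ satisfies
\[
|\ip u{\bar v-p}|+\|u\|_{A_3}+\|u\|_{A_4}\le\|u\|_S.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:typical}, $\frac1{hN}\sum_{\mathcal I}a_i\le(\sigma/\sqrt n+2\nu)^2+\nu^2\le s^2$. Since $\sum_i\pi_i=|\mathcal I|=hN$, the weights satisfy two identities:
\begin{equation}\label{eq:weights}
\sum_i\frac{(\mathbf 1_{i\in\mathcal I}-\pi_i)^2}{\pi_i}=\sum_{i\in\mathcal I}\frac1{\pi_i}-hN=\alpha\sum_{i\in\mathcal I}a_i,
\qquad
\alpha\sum_i\pi_ia_i=\sum_i(1-\pi_i)=qN.
\end{equation}
The matrix $\Pi$ annihilates $\sum_i\pi_ie_i$, so
\[
\Pi(\bar v-p)=\frac1{hN}\sum_i(\mathbf 1_{i\in\mathcal I}-\pi_i)\Pi e_i.
\]
Cauchy--Schwarz and the first identity give $|\ip u{\Pi(\bar v-p)}|\le\|u\|_{A_1}$. Since $\|\bar v-p\|\le2\nu$, we also have $|\ip u{ww^\top(\bar v-p)}|\le\|u\|_{A_2}$. By Cauchy--Schwarz again, $\sum_l\|u\|_{A_l}\le\|u\|_S$, which proves the displayed inequality.

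The second identity gives $\tr A_1\le s^2q/h=s_1^2$. For $l=2,3,4$ we have $\tr A_l\le s_l^2$, using $\|e_i\|\le3L$. Hence
\[
\sqrt{\tr S}\le\sum_ls_l=\lambda_*+3\nu\sqrt{q/h}+4\nu\le\lambda_*+\zeta.\qedhere
\]
\end{proof}

\begin{lemma}[Noise Against Bias]\label{lem:bessel}
Let $k\ge4$, $c,e\in\R^k$, $c\ne0$, $b>0$ and $Z\sim\Nor(0,I_k)$. Then
\[
\E\frac1{\|c+e+bZ\|}\le\frac1{\|c\|}\exp\Big(\frac{\|e\|^2}{2(k-3)b^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $Z_t$ be a standard Brownian motion and $Y_t=c+te+bZ_t$. Almost surely $Y_t$ never vanishes. The Laplacian of $1/\|y\|$ is $-(k-3)/\|y\|^3$. By It\^o's formula, the drift of $1/\|Y_t\|$ is at most
\[
\frac1{\|Y_t\|}\Big(\frac{\|e\|}{\|Y_t\|}-\frac{(k-3)b^2}{2\|Y_t\|^2}\Big)\le\frac{A}{\|Y_t\|},\qquad A=\frac{\|e\|^2}{2(k-3)b^2}.
\]
So $e^{-At}/\|Y_t\|$ is a nonnegative local supermartingale, hence a supermartingale. Take $t=1$.
\end{proof}

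\begin{lemma}[Ghost Sample]\label{lem:ghost}
Let $Y_1,\dots,Y_M,Y'_1,\dots,Y'_{N'}$ be i.i.d.\ real variables with $N'\le M$. Let $\bar Y,\bar Y'$ be the two sample means, and $\hat s^2=\frac1M\sum_i(Y_i-\bar Y)^2$. For $0<\tau\le1$,
\[
\Pr\big(|\bar Y'-\bar Y|>\tau\hat s\big)\le\frac{16}{N'\tau^2}+\frac{4N'}M.
\]
\end{lemma}
\begin{proof}
Condition on the multiset of all values, with mean $y_0$ and variance $s_0^2$. The case $s_0=0$ is trivial. The primed values form a uniformly random subset, so $\E(\bar Y'-y_0)^2\le s_0^2/N'$ and $\E\sum_i(Y_i'-y_0)^2=N's_0^2$. Outside an event of the stated probability, Markov's inequality gives
\[
|\bar Y'-y_0|\le\tau s_0/4,\qquad\sum_i(Y_i'-y_0)^2\le Ms_0^2/4.
\]
Then $|\bar Y-y_0|=\frac{N'}M|\bar Y'-y_0|\le\tau s_0/4$ and $\hat s^2\ge(1-\frac14-\frac1{16})s_0^2$. Thus $|\bar Y'-\bar Y|\le\tau s_0/2\le\tau\hat s$.
\end{proof}

\subsection{Convergence guarantees}

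Sampling noise along a fixed eigenvector can be much larger than the component that we want to follow. We therefore follow a direction that evolves backwards in time.

Let $H_0,\dots,H_{T-1}$ be i.i.d.\ symmetric matrices, independent of the standard Gaussian variables drawn by the server. Assume that
\begin{equation}\label{eq:Ht}
\E H_t=H,\qquad\|H_t\|\le L,\qquad\eta^2T\,\E\|(H_t-H)y\|^2\le\|y\|^2/100\quad\text{for all }y.
\end{equation}
Let $u_T$ be a unit eigenvector for $\lambda_{\min}(H)$, and let $u_t=(I-\eta H_t)u_{t+1}$. Step $t$ of $\Search$ is \emph{good} if:
\begin{itemize}
\item[(a)] $\|p-Hy\|\le\zeta\|y\|$ for each column $y$ of $X_t$ and the matching column $p$ of $P_t$;
\item[(b)] $\tr S_t\le\bar\lambda^2\|X_t\|_F^2$;
\item[(c)] $\|(H_tX_t-P_t)^\top u_{t+1}\|\le\|u_{t+1}\|_{S_t}$.
\end{itemize}

\begin{lemma}[Search]\label{lem:search}
Suppose that $\lambda_{\min}(H)\le-\lambda$, that $\lambda\ge\kappa\bar\lambda+6\zeta$, and that all steps are good with probability at least $0.9$. Then, with probability at least $0.8$, some candidate $w$ has $\curv(w)<-2\zeta$.
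\end{lemma}
\begin{proof}
Since $\eta\le1/(2L)$, the matrix $B=I-\eta H$ is positive definite, and no $u_t$ vanishes. Call step $t$ \emph{slow} if $\|By\|\le(1+3\eta\zeta)\|y\|$ for every column $y$ of $X_t$. Let $\mathcal E$ be the event that all steps are good and slow. We first show that $\Pr(\mathcal E)\le0.07$.

Let $\mathcal F_t$ be generated by $H_0,\dots,H_{T-1}$ and everything that happens before $\Xi_t$ is drawn. It determines whether step $t$ is good and slow.

\emph{The hidden component shrinks slowly.} The vector $c_t=X_t^\top u_t\in\R^k$ obeys
\[
c_{t+1}=c_t+\eta(H_tX_t-P_t)^\top u_{t+1}+\Xi_t^\top u_{t+1}.
\]
Given $\mathcal F_t$, the last term is $\Nor(0,b^2I_k)$ with $b^2=\frac{\eta\kappa}{k\bar\lambda}\|u_{t+1}\|_{S_t}^2>0$. At a good step, (c) and Lemma~\ref{lem:bessel} give $\E[\|c_{t+1}\|^{-1}\mid\mathcal F_t]\le e^{\eta\kappa\bar\lambda/2}\|c_t\|^{-1}$. Also, $c_0/\|u_0\|$ is standard Gaussian, so its inverse squared norm has mean $1/(k-2)$. Therefore
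\begin{equation}\label{eq:c}
\E\big[\mathbf 1_{\mathcal E}\|u_0\|/\|c_T\|\big]\le(k-2)^{-1/2}e^{T\eta\kappa\bar\lambda/2}.
\end{equation}

\emph{The norm grows slowly.} At a good and slow step, $\|X_t-\eta P_t\|_F\le(1+4\eta\zeta)\|X_t\|_F$ and $\E[\|\Xi_t\|_F^2\mid\mathcal F_t]\le\eta\kappa\bar\lambda\|X_t\|_F^2$. Therefore
\begin{equation}\label{eq:X}
\E\big[\mathbf 1_{\mathcal E}\|X_T\|_F^2\big]\le dk\,e^{T\eta(\kappa\bar\lambda+8\zeta)}.
\end{equation}
Apply Markov's inequality with factor $100$ to \eqref{eq:c} and \eqref{eq:X}, and use $\|c_T\|\le\|X_T\|_F$. Outside an event of probability $0.02$, $\mathcal E$ implies
\begin{equation}\label{eq:u0}
\|u_0\|^2\le2\cdot10^6d\,e^{2T\eta(\kappa\bar\lambda+4\zeta)}\le2\cdot10^6d\,e^{2T\eta(\lambda-2\zeta)}.
\end{equation}

\emph{The backward direction grows fast.} Let $D=1-\eta\lambda_{\min}(H)=\|B\|\ge1+\eta\lambda$. By independence and \eqref{eq:Ht},
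\[
\E u_0=D^Tu_T,\qquad\E\|u_0\|^2\le\Big(D^2+\frac1{100T}\Big)^T\le e^{0.01}D^{2T}.
\]
By Chebyshev's inequality, $\|u_0\|\ge D^T/2$ with probability at least $0.95$. Since $\eta\lambda^2\le\zeta/2$, we have $\log D\ge\eta(\lambda-\zeta/4)$. Together with \eqref{eq:u0}, this would give $e^{3.5T\eta\zeta}\le8\cdot10^6d$, contrary to the choice of $T$. Hence $\Pr(\mathcal E)\le0.07$.

\emph{Extracting a candidate.} With probability at least $0.8$, some good step has a column $y$ with $\|By\|>(1+3\eta\zeta)\|y\|$. The sequence $j\mapsto y^\top B^jy$ is log-convex, so
\[
1-\eta\curv(By)=\frac{y^\top B^3y}{y^\top B^2y}\ge\frac{\|By\|}{\|y\|}>1+3\eta\zeta.
\]
Thus $\curv(By)<-3\zeta$. By (a), the angle between $y-\eta p$ and $By$ has sine at most $\eta\zeta$. Their curvatures differ by at most $2L\eta\zeta\le\zeta$.
\end{proof}

Set $J'=\lceil1+6\Delta\rho^2/\zeta^3\rceil$ and $J=J'+\lceil12\Delta L/\eps'^2\rceil$. Step 3 of the main loop runs $\Search$ $\lceil\log(3J/\delta)\rceil$ times. The server aborts if it would exceed $J$ iterations, or $J'$ visits to step 3.

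\begin{lemma}[Main Loop]\label{lem:outer}
Suppose that, with probability at least $1-2\delta/3$, every gradient estimate has error at most $\eps'/4$ and every test has error at most $\zeta/2$. Suppose also that, given the past, the conclusion of Lemma~\ref{lem:search} holds for each run of $\Search$ with $\lambda_{\min}(H)\le-\lambda$. Then the server outputs an $(\eps,\lambda)$-local minimum with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Assume the error bounds. Step 2 lowers $F$ by at least
\[
\frac{\|p\|^2}{2L}-\frac{\eps'\|p\|}{4L}\ge\frac{\eps'^2}{12L}.
\]
In step 3, $\|\nabla F(x)\|\le\eps'$, and any returned $w$ has $\curv(w)\le-\zeta$. The move lowers $F$ by at least
\[
-\frac{\eps'\zeta}\rho+\frac{\zeta^3}{2\rho^2}-\frac{\zeta^3}{6\rho^2}\ge\frac{\zeta^3}{6\rho^2}.
\]
So the server does not abort. Every candidate with curvature below $-2\zeta$ passes its test. At a point with $\lambda_{\min}(H)\le-\lambda$, all runs lack such a candidate with probability at most $\delta/(3J)$. A union bound finishes the proof.
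\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\zeta=(\lambda-\lambda_*)/8$, $\bar\lambda=\lambda_*+\zeta$ and $k=3+\lceil2\lambda/\zeta\rceil$. Then $\kappa-1\le\frac3{2(k-3)}\le\zeta/\lambda$, so $\kappa\bar\lambda+6\zeta\le\lambda$. Put
\[
\tau=\frac\nu{3L}\sqrt{\frac hm},\qquad N'=\Big\lceil\frac{10^3kT}{\tau^2}\Big\rceil,\qquad
N=n_r=10^3kTN'+\Big\lceil C\Big(\frac{L^4}{\nu^4}+\frac V{\eps'^2}\Big)\log\frac{kTJ}\delta\Big\rceil,
\]
where $C$ is a large constant. These quantities are polynomially bounded, as claimed. Hoeffding's inequality and Lemma~\ref{lem:proj} give the error bounds of Lemma~\ref{lem:outer}. It remains to show that all steps of one run of $\Search$ are good with probability at least $0.9$.

For a correct message, $\|\tilde v_i-Hy\|^2$ is at most $4L^2$ and has mean at most $(\sigma/\sqrt n+\nu/2)^2$. By Hoeffding's inequality and Lemma~\ref{lem:proj}, \eqref{eq:typical} holds in all $kT$ requests with probability at least $0.95$. This gives (a), and Lemma~\ref{lem:ell} gives (b).

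For (c), draw $N'$ \emph{ghost} batches for each step $t$, independently of the whole execution. Let $H_t$ be the average of their Hessians at $x$. Then \eqref{eq:Ht} holds, since $\eta^2TL^2/N'\le1/100$.

Fix a request of step $t$, along a unit vector $y$. Condition on the execution before this request and on $u=u_{t+1}$, which depends only on the ghost batches of later steps. The $hN$ correct batches of the request and the $N'$ ghost batches of step $t$ remain i.i.d. To each batch, assign the inner product of $u$ with the message that the batch produces. In the notation of Lemma~\ref{lem:ghost}, with $M=hN$,
\[
\bar Y=\ip u{\bar v},\qquad
\tau^2\hat s^2\le\frac{\tau^2}{hN}\sum_{i\in\mathcal I}\ip u{e_i}^2\le\|u\|_{A_3}^2,\qquad
|\bar Y'-\ip u{H_ty}|\le\frac{\rho r}2\|u\|\le\|u\|_{A_4}.
\]
By Lemma~\ref{lem:ghost} and a union bound, $|\bar Y'-\bar Y|\le\tau\hat s$ in all $kT$ requests with probability at least $0.98$. Lemma~\ref{lem:ell} then gives $|\ip u{H_ty-p}|\le\|u\|_S$. Rescaling, squaring and summing over the columns gives (c). Lemmas~\ref{lem:search} and~\ref{lem:outer} now apply.
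\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take $\zeta=\bar\lambda=\lambda/8$. Since $k=4$, we have $\kappa=2$ and $\kappa\bar\lambda+6\zeta=\lambda$. Moreover $\eta=1/(16L)$, $T=O(\ell L/\lambda)$ and $\eps'=\eps/384$. Hoeffding's inequality and Lemma~\ref{lem:proj} give the error bounds of Lemma~\ref{lem:outer}.

Let $H_t$ be the average Hessian of the $h$ correct batches of step $t$. These batches can be drawn in advance and kept hidden until they are used. Thus the $H_t$ are i.i.d.\ and independent of the server's standard Gaussians. Condition \eqref{eq:Ht} holds because $\eta^2TL^2/(nh)\le1/100$.

With probability at least $0.9$, in every request of a run, all correct messages are within $\nu/2$ of $Hy$ and $\|p-Hy\|\le\nu$. Then (a) holds, and the sum in \eqref{eq:fastS} includes every correct message. Hence $\tr S\le10\nu^2m/h\le\bar\lambda^2$, and every $u$ satisfies
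\[
\ip u{H_ty-p}^2\le\frac2h\sum_{i\in\mathcal I}\ip u{e_i}^2+2\|H_ty-\bar v\|^2\|u\|^2\le\|u\|_S^2.
\]
So (b) and (c) hold, and Lemmas~\ref{lem:search} and~\ref{lem:outer} apply. The number of rounds is $O(J+J'T\ell)$. This is the stated bound, because $\lambda^4=\rho^2\eps^2$.
\end{proof}

\subsection{Lower bounds}

Both proofs use one family of losses, with $x^0=0$. Given $\mu>0$ and $0<\iota\le1/3$, let $R_0=3\eps/\mu$. Let $\chi$ be a smooth function that falls from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Put $\psi(x)=\chi(K_0^{-1}\log(\|x\|/R_0))$, with $\psi(0)=1$. For a large $K_0$, independent of $d$, we have $\|x\|\|\nabla\psi(x)\|\le\iota$ and $\|x\|^2\|\nabla^2\psi(x)\|\le\iota$. A sample is a symmetric matrix $M$, and
\[
f(x;M)=\frac\mu2\|x\|^2+\frac12\psi(x)\,x^\top Mx.
\]

\begin{lemma}[Instances]\label{lem:inst}
Suppose that $\|M\|\le B$ almost surely and $\E\|(M-\E M)y\|^2\le\tilde\sigma^2\|y\|^2$ for all $y$, where $\tilde\sigma+6\iota B\le\sigma$. Then Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with $L,\rho,V,\Delta$ independent of $d$. Furthermore:
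\begin{itemize}
\item[(i)] if $\|\E M\|\le\mu/4$, every $(\eps,\lambda)$-local minimum has norm below $R_0$;
\item[(ii)] if $\lambda_{\min}(\E M)<-\lambda-\mu$, none has.
\end{itemize}
\end{lemma}
\begin{proof}
The support radius of $\psi$ and the operator norms of its first three derivatives are bounded independently of $d$. This gives $L,\rho,V,\Delta$. The product rule gives
\[
\|\nabla^2f(x;M)-\mu I-\psi(x)M\|\le3\iota\|M\|.
\]
The loss is affine in $M$, so applying this bound to $M-\E M$ gives the variance condition. In case (i), $F$ is $\mu/2$-strongly convex with minimizer $0$, so $\|\nabla F(x)\|\le\eps$ forces $\|x\|\le2\eps/\mu$. In case (ii), the Hessian equals $\mu I+\E M$ whenever $\|x\|<R_0$.
\end{proof}

A successful server thus distinguishes (i) from (ii). In both proofs we take $\theta=\lambda+2\mu$, with $\mu$ so small that $\theta$ also satisfies the strict inequality assumed for $\lambda$.

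\begin{proof}[Proof of Theorem~\ref{thm:useless}]
Let $g=\lfloor m/h\rfloor\ge2$ and $\omega=1/(3\sqrt{\log d})$. We define $d+1$ worlds. In world $0$, the sample is diagonal, with
\[
M_{aa}=\theta\,\frac{1-gb_a}{g-1}+\xi_a.
\]
The $b_a$ are i.i.d.\ Bernoulli$(1/g)$. The $\xi_a$ are independent $\Nor(0,\omega^2)$ variables clipped to $[-1,1]$. World $j\in\{1,\dots,d\}$ is the same, except that $b_j=1$.

In world $0$, $\E M=0$. In world $j$, the only nonzero entry of $\E M$ is $-\theta$. Each diagonal entry has variance at most $\theta^2/(g-1)+\omega^2$, and $\theta^2/(g-1)<\sigma^2$. So Lemma~\ref{lem:inst} applies for small $\iota$ and large $d$. World $0$ is of type (i), and all others are of type (ii).

\emph{The workers reveal nothing.} Form $h$ fixed groups of $g$ workers. Any remaining workers are faulty and report the zero loss. In each round and group, the adversary picks the correct worker $i^*$ uniformly. After seeing its vector $b$, the adversary assigns an owner to each coordinate $a$. The owner is $i^*$ if $b_a=1$, and otherwise a uniformly random other member of the group. Each faulty member reports the loss built from fresh $\xi$ and the indicator vector of its own coordinates.

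In world $0$, the owners are i.i.d.\ uniform. In world $j$, the owners of the coordinates $a\ne j$ are i.i.d.\ uniform given $i^*$, and the owner of $j$ is the uniform index $i^*$. So the owners are again i.i.d.\ uniform. The reported losses have the same joint law in all worlds, independently across rounds, and the server could generate them itself.

\emph{Few evaluations reveal little.} Let the server make $Q\le d$ evaluations. With probability $1-o(1)$, no clipping occurs in the samples that it evaluates, so we may remove the clipping.

A sample of world $j$ arises from a sample $(b,\xi)$ of world $0$ by lowering entry $j$ by $\theta g(1-b_j)/(g-1)\le2\theta$. Give the server this original $b$, whose law is the same in all worlds. An evaluation then reveals at most one linear functional of $\xi$ plus the shift.

By Gram--Schmidt within each sample, we may assume that evaluation $t$ uses a unit vector $w_t$ orthogonal to those used earlier on the same sample. Given the past, its answer is $\Nor(0,\omega^2)$ in world $0$. In world $j$, the mean moves by at most $2\theta|w_{t,j}|$. Let $\mathbb P_j$ be the law of the server's view in world $j$. The chain rule gives
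\[
\frac1d\sum_{j=1}^d\KL(\mathbb P_0\|\mathbb P_j)\le\frac{2\theta^2}{\omega^2d}\,\E_0\sum_{t=1}^Q\sum_{j=1}^dw_{t,j}^2=\frac{18\theta^2Q\log d}d.
\]
Success requires total variation at least $1/3-o(1)$ between $\mathbb P_0$ and every $\mathbb P_j$. Pinsker's inequality gives $Q=\Omega(d/\log d)$.
\end{proof}

For Theorem~\ref{thm:exact} we need two more lemmas. A \emph{GOE matrix} $G$ is symmetric, with independent $\Nor(0,1/d)$ entries above the diagonal and $\Nor(0,2/d)$ entries on it. It satisfies $\E\|Gy\|^2=(1+1/d)\|y\|^2$ and $\Pr(\|G\|>3)\le2e^{-d/4}$ \cite{ds}.

\begin{lemma}[Stopped Pinsker Inequality]\label{lem:pinsker}
Let $\mathbb P',\mathbb P$ be laws of a finite sequence of random variables. Let $D_i$ be the divergence $\KL(\mathbb P'\|\mathbb P)$ between the conditional laws of the $i$th variable, given the earlier ones. For every $\epsilon_0>0$, the total variation distance is at most $\mathbb P'(\sum_iD_i>\epsilon_0)+\sqrt{\epsilon_0/2}$.
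\end{lemma}
\begin{proof}
Let $\mathbb P''$ use the conditional law of $\mathbb P$ at step $i$ if $D_1+\dots+D_i\le\epsilon_0$, and that of $\mathbb P'$ otherwise. Then $\KL(\mathbb P'\|\mathbb P'')\le\epsilon_0$, and $\mathbb P''$ agrees with $\mathbb P$ on $\{\sum_iD_i\le\epsilon_0\}$. Intersect any event with this one and apply Pinsker's inequality.
\end{proof}

\begin{lemma}[Hidden Spike]\label{lem:game}
Fix $g\ge2$ and a bounded centered distribution on $\R^{g-1}$ with covariance $\gamma I$, where $\gamma<1$. Let $\phi_1,\phi_2,\dots$ be drawn from it, let $u\sim\Nor(0,I/d)$, and let $G_0$ and $G_{t,j}$ be GOE matrices, all independent.

At step $t=1,\dots,K$, a player adaptively picks a unit vector $y_t$ orthogonal to its earlier picks. With $Y_t=[y_1,\dots,y_t]$, it sees
\[
Y_t^\top(G_0+\beta uu^\top)Y_t\qquad\text{and}\qquad(G_{t,j}+\phi_{t,j}uu^\top)Y_t,\quad j=1,\dots,g-1.
\]
If $K=o(d^{1/4})$ and $\beta^2=O(K)$, its view is within total variation $o(1)$ of its view when $u=0$.
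\end{lemma}
\begin{proof}
Put $c_t=\ip u{y_t}$ and $c^t=(c_1,\dots,c_t)^\top$, and let $\Pi_t=I-Y_tY_t^\top$. The $j$th response splits into the block $Y_t^\top G_{t,j}Y_t+\phi_{t,j}c^tc^{t\top}$ and the matrix
\[
R_{t,j}=\Pi_tG_{t,j}Y_t+\phi_{t,j}(\Pi_tu)c^{t\top}.
\]
Given the past, the columns of $\Pi_tG_{t,j}Y_t$ are i.i.d.\ $\Nor(0,\Pi_t/d)$ and independent of the block. Define
\[
v_t=\|\phi_t\|^2\|c^t\|^2,\qquad\Lambda_t=\sum_{i\le t}v_i,\qquad b_t=\sum_{i\le t}\sum_j\phi_{i,j}R_{i,j}c^i.
\]

\emph{The true law.} Let $\mathbb P$ be the joint law of the view and $(c,\phi)$. Within step $t$, order the variables as $y_t$, $c_t$, $\phi_t$, observations. The blocks depend on $u$ only through $c^t$. Multiplying the Gaussian prior by the likelihoods of the $R_{i,j}$ shows that, given all variables through step $t$,
\begin{equation}\label{eq:post}
\Pi_tu\sim\Nor\Big(\frac{\Pi_tb_t}{1+\Lambda_t},\ \frac{\Pi_t}{d(1+\Lambda_t)}\Big).
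\end{equation}

\emph{A comparison law.} Under $\mathbb P'$, the view is generated with $u=0$, the $\phi_t$ keep their law, and
\[
c_t=\ip{b_{t-1}}{y_t}+w_t,\qquad w_t\sim\Nor(0,1/d).
\]
All $\phi_t$ and $w_t$ are mutually independent and independent of the view.

We bound the conditional divergences of $\mathbb P'$ from $\mathbb P$ using \eqref{eq:post} and the formula for two Gaussians.
\begin{itemize}
\item The variable $c_t$ contributes at most $\frac14\Lambda_{t-1}^2+\frac d2\Lambda_{t-1}^2\|b_{t-1}\|^2$.
\item Under $\mathbb P$, the matrix $(R_{t,j})_j$ has $d-t$ independent rows in a basis of the range of $\Pi_t$. Each row has covariance $I/d$ plus a rank-one term of norm at most $v_t/d$. The mean has squared Frobenius norm at most $v_t\|b_{t-1}\|^2$. This contributes at most $\frac d4v_t^2+\frac d2v_t\|b_{t-1}\|^2$.
\item The blocks of the $G_{t,j}$ contribute $\frac d4v_t\|c^t\|^2$.
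\item The new entries of $Y_t^\top G_0Y_t$ are fresh Gaussians. Over all steps they contribute $\frac d4\beta^2\|c^K\|^4$.
\end{itemize}

\emph{The components stay small under $\mathbb P'$.} Let $\mathbf R$ be the concatenation of all $R_{t,j}$. It has at most $gK^2$ columns, each conditionally $\Nor(0,\Pi_t/d)$ given the earlier ones. So $\E\|\mathbf R^\top\mathbf R-I\|_F^2=O(K^4/d)=o(1)$. With probability $1-o(1)$, the view therefore satisfies $\|\mathbf R\|^2\le2$ and $\gamma\|\mathbf R\|^2\le(1+\gamma)/2$.

Condition on such a view. Since $Y_t^\top R_{t,j}=0$, we can write
\[
c^K=w+\sum_{t,j}\phi_{t,j}Y_K^\top R_{t,j}c^t.
\]
The vector $\phi_t$ is centered, has covariance $\gamma I$, and is independent of $w$ and $\phi_1,\dots,\phi_{t-1}$, which determine $c^t$. Hence the summands are uncorrelated. Let $\Sigma_t=\E[c^tc^{t\top}\mid\text{view}]$, a principal submatrix of $\Sigma_K$. Then
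\[
\Sigma_K=\frac Id+\gamma\sum_{t,j}Y_K^\top R_{t,j}\Sigma_tR_{t,j}^\top Y_K\preceq\Big(\frac1d+\gamma\|\mathbf R\|^2\|\Sigma_K\|\Big)I.
\]
It follows that $\|\Sigma_K\|\le2/((1-\gamma)d)$.

Fix $A>1$. With probability at least $1-1/A-o(1)$, we have $\|c^K\|^2\le2AK/((1-\gamma)d)$. Then $\Lambda_K=O(K^2/d)$ and $\|b_t\|^2\le\|\mathbf R\|^2\Lambda_t\le2\Lambda_K$. The divergences above sum to $O(K^4/d+K^7/d^2)=o(1)$. Apply Lemma~\ref{lem:pinsker}, and let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that a server uses $Q=o(d^{1/4})$ broadcast points and evaluations, along some sequence $d\to\infty$.

\emph{The instances.} Let $W$ be $\mu/12$ times a GOE matrix. In one world $u=0$, and in the other $u\sim\Nor(0,I/d)$. Both $W$ and $u$ are drawn once. A sample is
\[
M=W-\theta uu^\top+\hat\sigma G\,\mathbf 1\{\|G\|\le3\},
\]
where $G$ is a fresh GOE matrix and $\hat\sigma<\sigma$ is close to $\sigma$. With probability $1-o(1)$ over $(W,u)$, Lemma~\ref{lem:inst} applies for small $\iota$, and the two worlds are of types (i) and (ii). It suffices to show that the two views are within total variation $o(1)$.

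We drop the indicator, which changes the execution with probability $o(1)$. The noise in a correct batch is then $\sigma_b=\hat\sigma/\sqrt n$ times a GOE matrix. We also let every evaluation return $F(x)$, since the server can add the sampling noise itself.

\emph{The adversary.} If $h$ does not divide $m$, use one group of size $g=m$. Otherwise use $h$ groups of size $g=m/h$, with one correct worker in each. In every round, choose the correct workers uniformly within each group. Put $\varsigma_i=1$ for correct workers and $\varsigma_i=-h/q$ for faulty ones. Worker $i$ reports the gradients of $f(\cdot;M_i)$, where
\[
M_i=W-\theta\varsigma_iuu^\top+Z_i.
\]
For a correct worker, $Z_i$ is its batch noise. The faulty $Z_i$ are chosen as follows. Let $o_0,\dots,o_{g-1}$ be an orthonormal basis of $\R^g$ with $o_0=\mathbf 1/\sqrt g$. Within a group, we require the joint law
\[
Z_i=\sigma_0\,o_{0,i}\,G^{(0)}+\sigma_1\sum_{j\ge1}o_{j,i}\,G^{(j)},
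\]
where the $G^{(j)}$ are independent GOE matrices.

In the first case, take $\sigma_0=\sigma_1=\sigma_b$, which makes the $Z_i$ i.i.d. In the second, take a small constant $\sigma_0>0$ and set $\sigma_0^2/g+\sigma_1^2(1-1/g)=\sigma_b^2$. The single correct worker then has the right marginal law. The adversary draws the other $Z_i$ from their conditional law given that worker's noise. In both cases the $G^{(j)}$ are independent of $\varsigma$.

\emph{Reduction to Lemma~\ref{lem:game}.} In a group, the $\varsigma_i$ are exchangeable, sum to zero, and have second moment $h/q$. Rotating the reports gives
\[
\sum_io_{0,i}M_i=\sqrt g\,W+\sigma_0G^{(0)},\qquad
\sum_io_{j,i}M_i=\sigma_1\big(G^{(j)}+\phi_juu^\top\big)\quad(j\ge1),
\]
where $\phi_j=-\theta\ip{o_j}\varsigma/\sigma_1$. The vector $\phi$ is centered, with covariance $\gamma I$ for
\[
\gamma=\frac{\theta^2}{\sigma_1^2}\cdot\frac hq\cdot\frac g{g-1}.
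\]
Let $\hat\sigma\uparrow\sigma$, and in the second case let $\sigma_0\downarrow0$. Then $\gamma$ tends to $\theta^2/(\lambda_*^2(1-1/m))$ in the first case and to $\theta^2/\lambda_*^2$ in the second. So we can fix these constants with $\gamma<1$.

There are at most $hQ$ pairs of a round and a group. Draw $hQ$ matrices $\sqrt g\,W+\sigma_0G^{(0)}$ for them in advance, and give these to the server. They do not depend on $u$. Given them, $W$ is a known matrix plus $\omega G_0$, where $G_0$ is GOE and
\[
\omega^{-2}=144/\mu^2+ghQ/\sigma_0^2=O(Q).
\]
The value $F(x)$ is then determined by $x^\top(G_0+\beta uu^\top)x$, with $\beta=-\theta/\omega$. The gradient $\nabla f(x;M_i)$ is determined by $M_ix$.

The player of Lemma~\ref{lem:game} can now simulate the server. It spends one step to put each evaluated or broadcast point into the span of its vectors. It spends one further step per round and group to obtain the reports. This takes at most $K=(h+1)Q=o(d^{1/4})$ steps, and $\beta^2=O(K)$. The two views are therefore within total variation $o(1)$, so the server does not succeed.
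\end{proof}

\end{document}
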